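# A polynomially accurate approximation to the distribution of the $L_\infty$-error of Grenander-type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be a Grenander-type estimator of a decreasing function $f$ on $[0,1]$. We give an explicit approximation to the probability that $\hat f_n-f$ stays inside a band, uniformly in the distance from the band to the boundary. In the standard models its error is $n^{-1/3}$ up to logarithms, whereas the known Gumbel approximation has an error of exact order $\log\log n/(\log n)^{2/3}$. We deduce the Gumbel limit under weaker smoothness and moment conditions, which we show to be sharp, and we find the limit in the critical boundary window.

## 1. Introduction

The pointwise limit distribution of Grenander's estimator of a monotone density is due to Prakasa Rao [16]. Groeneboom [5, 6] studied the estimator through its inverse and described the limit process by means of Airy functions. This led to limit theorems for global errors. Durot [2] obtained them for $L_p$-distances, in a framework that covers densities, regression functions and failure rates.

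In that framework, Durot, Kulikov and Lopuhaä [3, Theorem 2.2] proved that a standardized supremum of $|\hat f_n-f|$ has a Gumbel limit. They build on the extremal limit theorem of Hooghiemstra and Lopuhaä [10]. They assume Hölder conditions on $f'$ and on the second derivative of a variance function, and a Gaussian embedding that amounts to four moments in regression. Their intervals stay at a distance of larger order than $n^{-1/3}(\log n)^{-2/3}$ from the boundary. No rate of convergence is given.

Later work includes finite-sample upper bounds on the supremum distance (Yang and Barber [18]) and Berry–Esseen bounds for isotonic regression at a single point (Han and Kato [9]). For linear density estimators, Gumbel approximations are known to be only logarithmically accurate (Hall [8]), while suitable $n$-dependent laws are polynomially accurate [13, 14]. We know of no such law for monotone estimators, whose local limit is not Gaussian.

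The purpose of this paper is to provide one. Our main result, Theorem 2.1, has a polynomially small error under the assumptions of [3], and it allows general weights and one-sided bands. It also sharpens the limit theorem itself.

- The Hölder conditions can be replaced by a modulus of continuity $o(1/\log(1/h))$ for first derivatives, and here $o$ cannot be replaced by $O$.
- In regression, the Gumbel limit holds if and only if the errors have tails $o(y^{-3}\log^2y)$.
- At distance of exact order $n^{-1/3}(\log n)^{-2/3}$ from the boundary, the limit is a Gumbel law with an explicit defect.

We use embedding, localization and blocking as in [2, 3]. The main difference is that we replace exceedances of $\hat f_n$ by certain record times. In the limit model these form a regenerative set, and a renewal equation gives the exact rate of clusters of exceedances. Regeneration of related sets has been used in Burgers turbulence; see Abramson [1]. Since the first record in a block is a stopping time, the embedding error also enters linearly, instead of through its square root.

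Section 2 contains the assumptions and main results. Results for the record process are stated in Section 3 and proved in Section 4. Theorem 2.1 is proved in Section 5, and the remaining results in Section 6.

## 2. Assumptions and main results

Let $F(t)=\int_0^tf$. Let $F_n$ be a cadlag estimator of $F$ that is affine on each interval of a finite partition of $[0,1]$, for instance a step function. Put $F_n^+(t)=F_n(t)\vee F_n(t-)$, and let $\hat f_n$ be the left slope of the least concave majorant of $F_n^+$. For $t\in(0,1]$,
$$
\hat f_n(t)>a\iff\text{all maximizers of }r\mapsto F_n^+(r)-ar\text{ lie in }[t,1].\tag{2.1}
$$
Let $B_n$ be a Brownian motion or bridge on the same probability space as $F_n$. Let $L$ map $[0,1]$ into its time domain, and let $w$ be a weight function. Fix $c_0\in(0,1)$.

**(B1)** The functions $f',L',w$ are continuous on $[0,1]$, with $-f',L'\in[c_0,1/c_0]$ and $w\in[1,1/c_0]$.

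Put $\delta_n=(\log n/n)^{1/3}$ and
$$
\begin{aligned}
\omega(h)&=h+\sup_{|s-t|\le h}\{|f'(s)-f'(t)|+|L'(s)-L'(t)|+|w(s)-w(t)|\},\\
\rho_n&=\inf\{\rho>0:\ P(\|F_n-F-n^{-1/2}B_n\circ L\|_\infty>\rho\,\delta_n^2/\log n)\le\rho\},\\
\varepsilon_n&=\omega(\delta_n)\log n+\rho_n .
\end{aligned}
$$
In the density model $L=F$, and $\rho_n=O(\delta_n\log n)$ by [12]. The same bound holds in regression if the errors have an exponential moment. Assumption (A2) of [3], with exponent $q$, gives
$$\rho_n=O\big(n^{-(q-3)/(3q+3)}(\log n)^{1/3}\big).$$

Finally, define
$$
A=\Big(\frac{|f'|^2}{4L'}\Big)^{1/3},\qquad \Gamma=|4f'L'|^{1/3},\qquad Z_n=\frac{n^{1/3}(\hat f_n-f)}{\Gamma}.
$$

### 2.1. Uniform approximation

Let $0>a_1>a_2>\cdots$ be the zeros of the Airy function $\mathrm{Ai}$. For $x,s>0$ and $\alpha\ge0$, define
$$
\varphi(x)=4^{1/3}e^{-2x^3/3}\sum_{j}\frac{e^{2^{1/3}a_jx}}{\mathrm{Ai}'(a_j)},\qquad
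p_x(s)=2e^{-\frac23\{(s-x)^3+x^3\}}\sum_je^{2^{1/3}a_js},
$$
$$
m(x)=\int_0^\infty s\,p_x(s)\,ds,\qquad \nu(x)=\frac{\varphi(x)}{m(x)},\qquad H_x(\alpha)=\frac1{m(x)}\int_0^\infty(s\wedge\alpha)\,p_x(s)\,ds .
$$
To include one-sided bands, set $\nu(\infty)=0$ and $H_\infty\equiv1$.

**Theorem 2.1.** *Assume (B1) and $\varepsilon_n\le1/2$. Let $0\le u<v\le1$ with $v-u\ge c_0$, and let $x_+,x_-\in[1,(\log n)^{1/3}/c_0]\cup\{\infty\}$. Put*
$$
\Lambda=n^{1/3}\int_u^vA(t)\{\nu(x_+w(t))+\nu(x_-w(t))\}\,dt,
$$
$$
H^+=H_{x_+w(0)}\big(n^{1/3}A(0)u\big),\qquad H^-=H_{x_-w(1)}\big(n^{1/3}A(1)(1-v)\big).
$$
*Then, with $C$ depending only on $c_0$,*
$$
\Big|P\big(-x_-w\le Z_n\le x_+w\text{ on }(u,v]\big)-H^+H^-e^{-\Lambda}\Big|\le C\varepsilon_n\log^2(1/\varepsilon_n).
$$

If $f'$ and $w$ are Lipschitz, the bound is $O(n^{-1/3}(\log n)^{10/3})$, both in the density model and in regression with an exponential moment. Remark 4.1 shows that the exponent $1/3$ is optimal for a bound that is uniform in $u$. It also shows that polynomial accuracy is lost if $\nu$ is replaced by Chernoff's density, which plays the corresponding role in [3, 10]. We do not claim that the power of $\log n$ is optimal.

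### 2.2. Limiting distribution

The following conditions say that $\varepsilon_n\to0$.

**(B2)** $\omega(h)\log(1/h)\to0$ as $h\downarrow0$.

**(B3)** $\|F_n-F-n^{-1/2}B_n\circ L\|_\infty=o_p(n^{-2/3}(\log n)^{-1/3})$.

Unless stated otherwise, $w\equiv1$ from here to the end of this section. Let $u_n,v_n\in[0,1]$ with $u_n\to u$, $v_n\to v$ and $u<v$. The statistic of [3] is
$$
T_n=\log n\Big\{\delta_n^{-1}\sup_{(u_n,v_n]}\frac{|\hat f_n-f|}{|2f'L'|^{1/3}}-\mu_n\Big\},
$$
$$
\mu_n=1-\frac{\kappa}{2^{1/3}(\log n)^{2/3}}+\frac{\frac13\log\log n+\log(\lambda C_{f,L})}{\log n},
$$
where $\kappa=2^{1/3}|a_1|$, $\lambda=4^{1/3}/\mathrm{Ai}'(a_1)$ and $C_{f,L}=2\int_u^v(|f'|^2/L')^{1/3}$.

**Theorem 2.2.** *Assume (B1)–(B3). Suppose that $n^{1/3}(\log n)^{2/3}u_n\to\alpha$ and $n^{1/3}(\log n)^{2/3}(1-v_n)\to\beta$, where $\alpha,\beta\in[0,\infty]$. Then for all $y\in\mathbb R$,*
$$
P(T_n\le y)\to\Psi(2^{1/3}A(0)\alpha)\,\Psi(2^{1/3}A(1)\beta)\exp(-e^{-y}),
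$$
*where $\Psi(a)=\pi^{-1/2}\int_0^\infty(s\wedge a)s^{-3/2}e^{-s}\,ds$.*

Since $\Psi(a)=1$ exactly when $a=\infty$, the limit is Gumbel if and only if $\alpha=\beta=\infty$. That case contains Theorem 2.2 of [3]. It needs neither their assumption (A3) nor the existence of $L''$, and it allows every $q>3$ in their (A2).

**Corollary 2.1.** *Assume (B1) and $\varepsilon_n=O(1/\log n)$. If $u_n=u>0$ and $v_n=v<1$, then*
$$
\sup_y|P(T_n\le y)-\exp(-e^{-y})|\sim\frac{|a_1|}{3e}\,\frac{\log\log n}{(\log n)^{2/3}}.
$$

**Corollary 2.2.** *Assume (B1)–(B3) for a general weight $w$, and fix $0<u<v<1$. Let $x_n$ be the largest solution of $2n^{1/3}\int_u^vA(t)\nu(xw(t))\,dt=1$. Then*
$$\log n\,\Big\{\sup_{(u,v]}\frac{|Z_n|}{x_nw}-1\Big\}$$
*converges in distribution to the standard Gumbel law.*

With $w$ proportional to $1/\Gamma$, this gives the limit law of the unweighted error $\sup|\hat f_n-f|$, which is not covered by [3] unless $\Gamma$ is constant. The next two results concern sharpness.

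**Theorem 2.3.** *Let $Y_i=f(i/n)+\xi_i$, where the $\xi_i$ are i.i.d. and centered, with finite positive variance. Let $F_n(t)=n^{-1}\sum_{i\le nt}Y_i$, or its linear interpolation, and let $L(t)=t\operatorname{Var}\xi_1$. Assume (B1), (B2) and $\alpha=\beta=\infty$. Then $T_n$ converges in distribution to the standard Gumbel law if and only if*
$$
P(|\xi_1|>y)=o(y^{-3}\log^2y)\qquad\text{as }y\to\infty.\tag{2.2}
$$
*If (2.2) fails, then $\sup_{(u_n,v_n]}|\hat f_n-f|$ is not even $O_p(\delta_n)$.*

**Proposition 2.1.** *In regression with standard Gaussian errors, there is an $f$ satisfying (B1) and $\omega(h)=O(1/\log(1/h))$ such that, for any fixed $0<u<v<1$, $T_n$ does not converge to the standard Gumbel law.*

### 2.3. Confidence bands

Theorem 2.1 yields a polynomially small coverage error whenever $\varepsilon_n$ is polynomially small and $f'$ and $L'$ can be estimated at a polynomial rate.

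**Corollary 2.3.** *Assume (B1)–(B3), and fix $0<u<v<1$ and $\gamma\in(0,1)$. Suppose that, with probability at least $1-\eta_n$, estimators $\hat A$ and $\hat\Gamma$ have relative error at most $\eta_n=o(1/\log n)$ on $[u,v]$. Let $\hat x$ be the largest solution of $2n^{1/3}\nu(x)\int_u^v\hat A=-\log\gamma$. Then the band $\hat f_n\pm n^{-1/3}\hat x\hat\Gamma$ covers $f$ on $(u,v]$ with probability*
$$\gamma+O\big(\varepsilon_n\log^2(1/\varepsilon_n)+\eta_n\log n\big).$$

## 3. The record process

Let $h$ be nonincreasing. By (2.1), if $\hat f_n(t)>h(t)$, then at some $t'\ge t$ the function $r\mapsto F_n^+(r)-h(t')r$ attains its maximum over $[0,t']$. In the limit model, $F_n$ becomes $W(t)-t^2$, with $W$ a two-sided Brownian motion, and $h(t)$ becomes $2x-2t$. Such record times $t'$ are then the zeros of the stationary process $D_x=D_x^\infty$, where
$$
D_x^b(t)=\sup_{0\le s\le b}\{W(t-s)-W(t)+2xs-s^2\}.
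$$
If the data start at time $0$, the corresponding process is $D_x^t(t)$. Define
$$
S=\inf\{t\ge0:D_x(t)=0\},\qquad S_\alpha=\inf\{t\ge\alpha:D_x^t(t)=0\},\qquad P_x(b)=P(S\le b).
$$
Let $V(b)=\nu(x)b+H_x(b)$ for $b\ge0$, and $V(b)=0$ for $b<0$.

**Theorem 3.1.** *For $x>0$ and $b\ge\alpha\ge0$,*
$$
E\,V(b-S)=\nu(x)b,\qquad E\,V(b-S_\alpha)=V(b)-V(\alpha).
$$

**Corollary 3.1.** *The function $P_x$ is concave on $[0,\infty)$. For $x\ge1$, $\ell\ge8x$ and $\alpha\ge0$, with absolute constants,*
$$
\begin{aligned}
P_x(\ell)&\le2\nu(x)\ell+O(e^{-c\ell^3}),\\
P_x(2\ell)-P_x(\ell)&=\nu(x)\ell+O(\nu(x)^2\ell^2+e^{-c\ell^3}),\\
P(S_\alpha\le\alpha+\ell)&=1-H_x(\alpha)+O(\nu(x)\ell+e^{-c\ell^3}).
\end{aligned}
$$

Thus $\nu(x)$ is the rate of clusters of records, and $H_x$ describes the length of the cluster created by the boundary.

## 4. Proofs of Theorem 3.1 and Corollary 3.1

Let $\tau_z=\inf\{s\ge0:W(s)+2xs-s^2>z\}$ and $q_x(s)=\frac23\{(s-x)^3+x^3\}$. We use three known facts. By [6, Theorem 2.1],
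$$
P(\tau_z\in ds)=e^{2xz-q_x(s)}\frac{ze^{-z^2/(2s)}}{\sqrt{2\pi s^3}}\,E\exp\Big(-2\int_0^s\mathcal B\Big)\,ds,\tag{4.1}
$$
where $\mathcal B$ is a three-dimensional Bessel bridge from $0$ to $z$ on $[0,s]$. By [6, Theorem 3.1 and Corollary 3.4], or see [7, Section 3],
$$
z^{-1}P(\tau_z=\infty)\to\varphi(x)\qquad\text{as }z\downarrow0.\tag{4.2}
$$
Finally, the area $\mathcal A$ under a standard Brownian excursion satisfies (see [6, Section 4] and [11])
$$
(2\pi s^3)^{-1/2}E\exp(-2s^{3/2}\mathcal A)=2\sum_je^{2^{1/3}a_js},\qquad E\mathcal A=\sqrt{\pi/8}.\tag{4.3}
$$

**Lemma 4.1.** *For $x\ge1$, $H_x$ is a concave distribution function on $[0,\infty)$, and*
$$
\nu(x)=2\lambda xe^{-2x^3/3-\kappa x}(1+O(x^{-3})),\qquad(\log\nu)'(x)=-2x^2+O(1),
$$
$$
1-H_x(\alpha)\le Ce^{-\alpha^3/16}.
$$
*Moreover, $H_x(a/(2x^2))\to\Psi(a)$ uniformly in $a\ge0$, as $x\to\infty$.*

*Proof.* The first assertion follows from the definition. We have $q_x(s)\ge s(s^2+x^2)/8$, so by (4.3),
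$$
p_x(s)\le(2\pi s^3)^{-1/2}e^{-s(s^2+x^2)/8}.\tag{4.4}
$$
The substitution $s=y/(2x^2)$ gives
$$
2x\,m(x)H_x\Big(\frac a{2x^2}\Big)=\int_0^\infty\frac{y\wedge a}{\sqrt{\pi y^3}}\,E\exp\Big\{-y+\frac{y^2}{2x^3}-\frac{y^3}{12x^6}-\frac{y^{3/2}\mathcal A}{\sqrt2\,x^3}\Big\}dy,\tag{4.5}
$$
where the exponent is at most $-y/16$. With $a=\infty$, dominated convergence yields
$$
2x\,m(x)=1+\big(\tfrac38-\tfrac14+o(1)\big)x^{-3}.\tag{4.6}
$$
It also yields the convergence to $\Psi$, which is uniform because $\Psi$ is a continuous distribution function. From (4.4) and (4.6) we get the tail bound for $H_x$, and
$$|m'(x)|\le\int_0^\infty s\,|2s^2-4xs|\,p_x(s)\,ds\le Cm(x).$$
The series defining $\varphi$ and its derivative are dominated by their first terms, up to exponentially small relative errors. By (4.2), $\varphi$ is nonincreasing, so it is positive everywhere. The assertions on $\nu$ follow. ∎

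**Remark 4.1.** Consider Gaussian regression with linear $f$, and take $w\equiv1$, $x_+=(\log n)^{1/3}$ and $x_-=\infty$, so that $\Lambda\to0$. Since $\hat f_n$ is constant on $(0,1/n]$, the event in Theorem 2.1 is the same for $u=0$ and $u=1/(2n)$. In the first case $H^+=0$, and in the second $H^+\ge c\delta_n$ by (4.5). So the uniform error is at least of order $\delta_n$.

Next, define $\varphi$ on all of $\mathbb R$ by (4.2). Chernoff's density is then $\mu(x)=\varphi(x)\varphi(-x)/2$ [7, Corollary 3.2], and comparison with a linear drift gives $\varphi(-x)\ge4x$. By (4.6), $\mu(x)/\nu(x)\ge1+(1+o(1))/(8x^3)$. Using $\mu$ in place of $\nu$ would therefore cause an error of order at least $1/\log n$.

**Lemma 4.2.** *Let $X$ be continuous on an interval $I$, let $h$ be nonincreasing, and let $0<\Delta\le\infty$. Put*
$$D(t)=\sup\{X(r)-X(t)+h(t)(t-r):\ r\in I,\ t-\Delta\le r\le t\}.$$

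*(i) If $t\ge\sigma$ and $X(t)-X(\sigma)-h(\sigma)(t-\sigma)\ge D(\sigma)$, then $D$ has a zero in $[\sigma,t]$.*

*(ii) If $\Delta=\infty$ and $D(\sigma)=0$, then for $t\ge\sigma$ the supremum may be restricted to $r\ge\sigma$.*

*Proof.* In (i), a maximizer $t'$ of $X(r)-h(\sigma)r$ over $[\sigma,t]$ is also a maximizer over $I\cap[\sigma-\Delta,t]$. Since $h(t')\le h(\sigma)$, it follows that $D(t')=0$. In (ii), for $r\le\sigma$ we have $X(\sigma)-X(r)\ge h(\sigma)(\sigma-r)\ge h(t)(\sigma-r)$. ∎

*Proof of Theorem 3.1.* Let $U_z(b)=E(\tau_z\wedge b)$ for $b\ge0$, and $U_z(b)=0$ for $b<0$. By (4.1)–(4.3) and dominated convergence, $U_z(b)/z\to m(x)V(b)$ as $z\downarrow0$. Time reversal gives
$$P(D_x(t)\le z)=P(\tau_z=\infty),\qquad P(D_x^t(t)\le z)=P(\tau_z\ge t).$$
Write $D(t)=D_x^t(t)$. The expected Lebesgue measure of $\{t\in[\alpha,b]:D(t)\le z\}$ is thus $U_z(b)-U_z(\alpha)$. We split this set at $S_\alpha$.

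By Lemma 4.2(ii) and the strong Markov property, $D(S_\alpha+\cdot)$ is a copy of $D$ independent of $S_\alpha$. So the part after $S_\alpha$ contributes $EU_z(b-S_\alpha)$.

For the other part, let $\sigma_1$ be the first time $t\ge\alpha$ with $D(t)\le z$, and let $\sigma_{i+1}$ be the first such time with $t\ge\sigma_i+z^2$. Given the past at $\sigma_i$, the event
$$W(\sigma_i+z^2)-W(\sigma_i)-2xz^2-z^4\ge z$$
has probability at least $c(x)>0$ for $z\le1$. By Lemma 4.2(i), it implies $S_\alpha\le\sigma_i+z^2$. The number of $\sigma_i$ before $S_\alpha$ therefore has mean at most $1/c(x)$, and this part contributes $O(z^2)$. Hence
$$U_z(b)-U_z(\alpha)=EU_z(b-S_\alpha)+O(z^2).$$
The same argument for $D_x$ on $[0,b]$ gives $bP(\tau_z=\infty)=EU_z(b-S)+O(z^2)$. Divide by $zm(x)$ and let $z\downarrow0$. Dominated convergence applies because $U_z$ is monotone. ∎

We also need a localization bound. For $a>0$, $\ell\ge1$ and an interval $I$, with constants depending on $a$,
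$$
P\big(|W(t)-W(r)|>a(t-r)^2\text{ for some }t\in I,\ |t-r|\ge\ell\big)\le C(1+|I|/\ell)e^{-c\ell^3}.\tag{4.7}
$$
Indeed, if $|I|\le\ell$ and $j\ell\le|t-r|\le(j+1)\ell$, then $W$ must oscillate by $aj^2\ell^2$ on a fixed interval of length $(2j+3)\ell$. Apply the reflection principle and sum over $j$. In particular, if $\ell\ge8x$, then outside the event in (4.7) with $a=1/2$, values $s\ge\ell$ do not contribute to $D_x^b(t)$ for $t\in I$.

*Proof of Corollary 3.1.* We drop $x$ from $\nu$ and $H$. By stationarity, $P_x(b+s)-P_x(b)$ is the probability that $D_x$ has a zero in $(0,s]$ and none in $[-b,0]$. This is nonincreasing in $b$, so $P_x$ is concave. The first identity of Theorem 3.1 reads
$$
\nu b=\int_0^bP_x(b-s)\,dH(s)+\nu\int_0^bP_x(s)\,ds.\tag{4.8}
$$
With $b=2\ell$ we get $H(\ell)P_x(\ell)\le2\nu\ell$, which gives the first bound by Lemma 4.1.

Let $d(b)=P_x(b+\ell)-P_x(b)$. Subtracting (4.8) at $2\ell$ from (4.8) at $3\ell$ gives
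$$
\nu\ell=\int_0^\ell d(2\ell-s)\,dH(s)+O(\nu^2\ell^2+e^{-c\ell^3}).
$$
For $\ell\le b\le2\ell$, the difference $d(\ell)-d(b)$ is nonnegative. It is at most the probability that $D_x^\ell$ has zeros in both $[-2\ell,-\ell]$ and $[0,\ell]$. These two events are independent, and by (4.7) each has probability at most $P_x(\ell)+Ce^{-c\ell^3}$. This proves the second bound.

Finally, the second identity of Theorem 3.1, at $b=\alpha+\ell$ and at $b=\alpha+2\ell$, gives
$$
H(\ell)-H(\alpha)\le P(S_\alpha\le\alpha+\ell)\le\frac{1-H(\alpha)+2\nu\ell}{H(\ell)}.\qquad∎
$$

## 5. Proof of Theorem 2.1

Write $\delta=\delta_n$, $\varepsilon=\varepsilon_n$ and $R=\log(1/\varepsilon)$. Constants depend only on $c_0$. We may assume that $\varepsilon$ is small. Since $\varepsilon\ge\delta\log n$, this forces $n$ to be large.

We may also assume that $\Lambda\le R$. If not, increase the finite levels $x_\pm$ continuously until $\Lambda=R$. By Lemma 4.1, this happens within the permitted range. The theorem for this wider band shows that both terms being compared for the original band are $O(\varepsilon R^2)$.

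Choose an integer $N$ such that $\Delta=(v-u)/N\in[K\delta,2K\delta]$, where $K=K(c_0)$ is large. Let $J_j=[u+j\Delta,u+(j+1)\Delta]$. Extend $f',L',w$ continuously by constants outside $[0,1]$, and put
$$
\nu_j^\pm=n^{1/3}\int_{J_j}A(t)\nu(x_\pm w(t))\,dt,\qquad\nu_j=\nu_j^++\nu_j^-.
$$
By Lemma 4.1, the integrands change by a factor $1+O(\varepsilon)$ over distances $O(\Delta)$. So each $\nu_j$ is comparable with at least $c/\varepsilon$ of $\nu_0,\dots,\nu_{N-1}$, and
$$
\nu_j\le C\varepsilon R,\qquad0\le j\le N+1.\tag{5.1}
$$

Because $\hat f_n$ is nonincreasing, $Z_n\le x_+w$ on $(u,v]$ if and only if $\hat f_n\le h$ on $(u,v]$, where
$$h(t)=\min_{u\le s\le t}\{f(s)+n^{-1/3}x_+w(s)\Gamma(s)\}.$$
The minimum is attained within $O(\delta)$ of $t$. Hence, with $C_1$ independent of $K$,
$$
0\le h-f\le C_1\delta,\qquad h-f=n^{-1/3}x_+w\Gamma+O(\delta\omega(\delta)).\tag{5.2}
$$
Let $X=F+n^{-1/2}B_n\circ L$, and for $t\ge u$ define
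$$
D(t)=\max_{(t-\Delta)\vee0\le r\le t}\{X(r)-X(t)+h(t)(t-r)\},\qquad E_j^+=\{\min_{J_j}D=0\}.
$$
Replacing $X(t)$ by $X(1-t)$ exchanges the upper and lower boundaries of the band. We define $E_j^-$ by this reflection, so that statements about upper events have mirror images for lower events. The event $E_j^+$ depends on the increments of $X$ on $J_{j-1}\cup J_j$, and $E_j^-$ on those on $J_j\cup J_{j+1}$. Events that belong to an infinite level are empty.

Let $P_W$ be the law under which $B_n$ is a two-sided Brownian motion. Under $P_W$, these definitions also make sense for blocks that extend beyond $[0,1]$. We use two changes of measure.

First, let $E$ depend on the increments of $X$ on an interval $J\subset[0,1]$ of length at most $5\Delta$. Then
$$
P(E)\le2P_W(E),\qquad P(E)=(1+O(\varepsilon))P_W(E)+O(n^{-3}).\tag{5.3}
$$
Indeed, for a bridge the likelihood ratio is $(1-l)^{-1/2}\exp\{-\zeta^2/(2-2l)\}$. Here $l=O(\delta)$ is the length of $L(J)$, and $\zeta$ is the increment of $B_n$ over $L(J)$. Outside an event of probability $n^{-3}$ we have $\zeta^2\le C\delta\log n$.

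Second, let $E$ depend on the increments of a Brownian motion on an interval of length $b$, and let $E(\theta)$ be the same event after adding a drift $\theta$. Then
$$
P_W(E(\theta))=(1+O(\varepsilon))P_W(E)+O(n^{-3})\quad\text{if }|\theta|\sqrt{b\log n}=O(\varepsilon).\tag{5.4}
$$
This follows from the Cameron–Martin formula, on splitting according to whether the total increment exceeds $4\sqrt{b\log n}$ in absolute value.

**Lemma 5.1.** *The following bounds and their mirror images hold.*

*(i) $P_W(E_j^+)\le C(\nu_j+n^{-3})$ for $1\le j\le N+1$.*

*(ii) $P(E_j^\pm\setminus E_{j-1}^\pm)=\nu_j^\pm+O(\varepsilon R\nu_j+n^{-3})$ for $2\le j\le N-2$.*

*(iii) $P(E_0^+)=1-H^++O(\varepsilon R)$.*

*Proof.* By (5.3) we may work under $P_W$. Fix $t_0$, and put $x=x_+w(t_0)$,
$$
\ell=n^{1/3}A(t_0)\Delta,\qquad\psi(t)=n^{1/3}A(t_0)\frac{L(t)-L(t_0)}{L'(t_0)},\qquad g=\frac{2n^{2/3}A(t_0)^2}{|f'(t_0)|}.
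$$
For large $K$ we have $\ell\ge16x$, and all terms $e^{-c\ell^3}$ below are $O(n^{-3})$. The increments of $g(X-F)$ are those of $W\circ\psi$, for a standard Brownian motion $W$. For $|t-t_0|\le5\Delta$, $t-\Delta\le r\le t$ and $s=\psi(t)-\psi(r)$, (5.2) gives
$$
\Big|g\int_r^t(h(t)-f(y))\,dy-(2xs-s^2)\Big|\le2\eta s,\qquad\eta=C\omega(\delta)(\log n)^{1/3}.
$$
Consequently, if also $t\ge\Delta$,
$$
D^{\ell/2}_{x-\eta}(\psi(t))\le gD(t)\le D^{2\ell}_{x+\eta}(\psi(t)).\tag{5.5}
$$

Changing $x$ by $\eta$ amounts to adding a drift of size $2\eta$, and $\eta\sqrt{\ell\log n}=O(\varepsilon)$. So (5.4) removes $\eta$, and (4.7) removes the truncation. The image under $\psi$ of $i\in\{1,2\}$ consecutive blocks near $t_0$ has length $i\ell(1+O(\varepsilon))$. If these blocks have positive indices, concavity of $P_x$ now shows that $D$ has a zero in their union with probability
$$(1+O(\varepsilon))P_x(i\ell)+O(n^{-3}).$$
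For $t_0\in J_j$ we have $\nu(x)\ell=(1+O(\varepsilon))\nu_j^+$. Corollary 3.1 gives (i). Together with (5.1) it also gives (ii), on writing the probability as $P(E_{j-1}^\pm\cup E_j^\pm)-P(E_{j-1}^\pm)$.

If $u\ge\Delta$, the proof of (i) applies to $j=0$, and $1-H^+=O(n^{-3})$ by Lemma 4.1. This gives (iii) in that case. If $u<\Delta$, take $t_0=0$. Then (5.5) holds on $J_0$, with both suprema further restricted to $s\le\psi(t)$. The same argument and Corollary 3.1 give
$$P_W(E_0^+)=1-H_x(\psi(u))+O(\varepsilon R).$$
Since $\psi(u)=n^{1/3}A(0)u(1+O(\varepsilon))$ and $H_x$ is concave, (iii) follows. ∎

Put $E_j=E_j^+\cup E_j^-$, and let $G_j$ be the complement of $E_0^+\cup E_1\cup\dots\cup E_j$. The next lemma connects these events with $\hat f_n$.

**Lemma 5.2.** *The probability in Theorem 2.1 equals $P(G_{N-2}\setminus E_{N-1}^-)+O(\varepsilon R)$.*

*Proof.* By reflection, it suffices to show that the event $\{\hat f_n>h\text{ somewhere on }(u,v]\}$ agrees with $\bigcup_{j=0}^{N-2}E_j^+$ outside an event of probability $O(\varepsilon R)$. The choice between left and right slopes is immaterial here, because $h$ is continuous.

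Let $z=\varepsilon\delta^2/\log n$. Outside an event of probability $O(\varepsilon)$, we have $\|F_n^+-X\|_\infty\le z$ and
$$
X(r)-X(t)-h(t)(r-t)\le-\frac{c_0}4(r-t)^2\quad\text{for }t\in[u,1],\ r\in[0,1],\ |r-t|\ge\Delta.\tag{5.6}
$$
To see (5.6), note that $F(r)-F(t)-f(t)(r-t)\le-c_0(r-t)^2/2$. For large $K$, the contributions of $h-f$ and of $X-F$ are each at most $c_0(r-t)^2/8$, by (5.2) and (4.7). For a bridge, use $B_n(s)=W(s)-sW(1)$ and $|W(1)|\le4\sqrt{\log n}$.

On this event, all maximizers of $F_n^+(r)-h(t)r$ lie within $\Delta$ of $t$. Also, the maximum defining $D(t)$ may be taken over all of $[0,t]$.

Let $\sigma_j$ be the first $t\in J_j$ with $D(t)\le2z$. Call a finite $\sigma_j$ *confirmed* if
$$
X(t)-X(\sigma_j)-h(\sigma_j)(t-\sigma_j)>4z\quad\text{for some }t\in[\sigma_j,\sigma_j+\Delta].
$$
By Lemma 4.2(i), confirmation implies $E_j^+\cup E_{j+1}^+$. Under $P_W$, rescale as in Lemma 5.1 and use the strong Markov property at $\sigma_j$. The left side then dominates a Brownian motion with drift $-a$, where $a=C(\log n)^{1/3}$, and the level $4z$ becomes $y=O(\varepsilon/a)$. With $\Phi$ the standard normal distribution function,
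$$
P\Big(\sup_{s\le1}\{W(s)-as\}\le y\Big)=\Phi(a+y)-e^{-2ay}\Phi(a-y)\le y(1+2a).
$$
So confirmation fails with conditional probability $O(\varepsilon)$. By Lemma 5.1(i), for $1\le j\le N$,
$$P_W(\sigma_j<\infty)\le2P_W(E_j^+\cup E_{j+1}^+)\le C(\nu_j+n^{-3}).$$
Now use (5.1) and (5.3), and sum over $j$. Outside a further event of probability $O(\varepsilon R)$, every finite $\sigma_j$ with $0\le j\le N-2$ is confirmed, and $D>2z$ on $(J_{N-1}\cup J_N)\cap[0,1]$.

Suppose that $\hat f_n(t)>h(t)$ for some $t\in(u,v]$. By (2.1), a maximizer $t'$ of $F_n^+(r)-h(t)r$ lies in $[t,t+\Delta]$. Since $h(t')\le h(t)$, we get $D(t')\le2z$. Hence some $\sigma_j$ with $j\le N-2$ is finite and confirmed. As $E_{N-1}^+$ has been excluded, $\bigcup_{j\le N-2}E_j^+$ occurs.

Conversely, suppose that $E_j^+$ occurs for some $j\le N-2$. Then $\sigma_j$ is finite and confirmed. So $X(t)-h(\sigma_j)t$ exceeds its maximum over $[0,\sigma_j]$ by more than $2z$ at some later time. All maximizers of $F_n^+(r)-h(\sigma_j)r$ therefore lie to the right of $\sigma_j$. By (2.1), $\hat f_n(t)>h(\sigma_j)\ge h(t)$ for $t$ slightly larger than $\sigma_j$. ∎

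**Lemma 5.3.** *Let $E$ depend on the increments of $X$ on an interval $J\subset[u+(k+2)\Delta,1]$ of length at most $5\Delta$, where $k\le N-3$. Then*
$$|P(E\cap G_k)-P(E)P(G_k)|\le C\varepsilon R\,P(E)+Cn^{-2}.$$

*Proof.* For a Brownian motion the two events are independent. For a bridge, take $l$ and $\zeta$ as in (5.3). A covariance calculation shows that $B'(s)=B_n(s)+s\zeta/(1-l)$, for $s$ to the left of $L(J)$, is independent of the increments of $B_n$ on $L(J)$.

Let $G(\theta)$ be the event $G_k$ with a drift $\theta$ added to $B_n$ in the upper events and subtracted in the lower events. It decreases in $\theta$. Define $G'(\theta)$ in the same way from $B'$.

Take $\theta=C\sqrt{\delta\log n}$, so that $|\zeta|/(1-l)\le\theta$ with probability at least $1-n^{-3}$. On that event,
$$G(2\theta)\subset G'(\theta)\subset G_k\subset G'(-\theta)\subset G(-2\theta).$$
The events $G'(\pm\theta)$ are independent of $E$. So the quantity to be bounded is at most
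$$P(E)\,P\big(G(-2\theta)\setminus G(2\theta)\big)+Cn^{-3}.$$
Take a union bound over the events that make up $G_k$, each of which is monotone in the drift. Since $\theta\sqrt{\delta\log n}=O(\varepsilon)$, it follows from (5.3), (5.4) and Lemma 5.1(i) that
$$P\big(G(-2\theta)\setminus G(2\theta)\big)\le C\varepsilon(1+\Lambda)+CNn^{-3}.\qquad∎$$

*Proof of Theorem 2.1.* Under $P_W$, the events $E_j^+$ and $E_k^-$ are negatively correlated. Indeed, they are the zero sets of two nonnegative continuous functionals $M^+$ and $M^-$ of the path, and these functionals are monotone in the increments, in opposite directions. Coordinatewise increasing functions of independent variables are positively correlated [4]. Apply this to $(1-iM^+)_+$ and $-(1-iM^-)_+$ at polygonal interpolations of the path. Then let the mesh tend to zero, and finally let $i\to\infty$.

Let $4\le j\le N-2$. The identity
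$$
1_{G_{j-1}}-1_{G_j}=1_{G_{j-4}}\big(1_{E_j^+\setminus E_{j-1}^+}+1_{E_j^-\setminus E_{j-1}^-}\big)
$$
can fail only on $E_j^\pm\cap E_k^\mp$ with $j-3\le k\le j$, or on $E_j^\pm\cap E_k^\pm$ with $k\in\{j-3,j-2\}$. Under $P_W$, the former pairs are negatively correlated and the latter are independent. By (5.3) and Lemma 5.1(i), the identity fails with probability $O((\nu_j+n^{-3})^2)$.

Put $Q_j=P(G_j)$. Lemmas 5.1 and 5.3, together with (5.1), give
$$Q_{j-1}-Q_j=\nu_jQ_{j-4}+O(\varepsilon R\nu_j+n^{-2}).$$
Since $Q_{j-4}-Q_{j-1}=O(\varepsilon R)$, it follows that
$$Q_j=e^{-\nu_j}Q_{j-1}+O(\varepsilon R\nu_j+n^{-2}).$$
By Lemma 5.1, $Q_3=H^++O(\varepsilon R)$. Iterating, and using (5.1) and $\Lambda\le R$, we obtain
$$Q_{N-3}=H^+e^{-\Lambda}+O(\varepsilon R^2).$$
Finally, $P(E_{N-2})=O(\varepsilon R)$. So Lemma 5.3 and the mirror image of Lemma 5.1(iii) give
$$P(G_{N-2}\setminus E_{N-1}^-)=Q_{N-3}H^-+O(\varepsilon R).$$
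Lemma 5.2 completes the proof. ∎

## 6. Proofs of the remaining results

*Proof of Theorem 2.2 and Corollary 2.1.* Let $r=(\frac12\log n)^{1/3}$. The event $\{T_n\le y\}$ is the event of Theorem 2.1 on $(u_n,v_n]$, with both levels equal to
$$
x=r-\frac\kappa{2r}+\frac Y{2r^2},\qquad Y=y+\log\Big(4\lambda r\int_u^vA\Big).\tag{6.1}
$$
Uniformly in $|y|\le3\log r$,
$$\tfrac23(x^3-r^3)+\kappa x=Y-\frac{\kappa Y}{2r^2}+O(r^{-2}),\qquad\log(x/r)=O(r^{-2}).$$
By Lemma 4.1,
$$
\log\Big(2n^{1/3}\nu(x)\int_u^vA\Big)=-y+\frac{\kappa(y+\log r)}{2r^2}+O(r^{-2}).\tag{6.2}
$$
Thus $\Lambda\to e^{-y}$. Also $2x^2n^{1/3}A(0)u_n\to2^{1/3}A(0)\alpha$, and similarly at the right endpoint. Theorem 2.2 follows from Theorem 2.1 and Lemma 4.1.

In Corollary 2.1, the terms $1-H^\pm$ are exponentially small. So (6.2) gives, for $|y|\le3\log r$,
$$P(T_n\le y)-\exp(-e^{-y})=-\frac{\kappa\log r}{2r^2}\,e^{-y}\exp(-e^{-y})+O(r^{-2}).$$
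For other $y$, the left side is $O(r^{-2})$ by monotonicity. The Gumbel density has maximum $1/e$, and $\kappa\log r/(2r^2)\sim|a_1|\log\log n/(3(\log n)^{2/3})$. ∎

*Proof of Corollary 2.2.* Let $w_*=\min_{[u,v]}w$. By Lemma 4.1, $x_nw_*\sim r$. Fix $\eta>0$, and consider the levels $x_n$ and $x_n(1+y/\log n)$. At both levels, the set $\{w>(1+\eta)w_*\}$ contributes $o(1)$ to $\Lambda$. On its complement, Lemma 4.1 shows that the ratio of the two integrands is $\exp\{-y(1+O(\eta))+o(1)\}$. Hence $\Lambda\to e^{-y}$ at the second level, and Theorem 2.1 applies. ∎

*Proof of Corollary 2.3.* Let $x\sim r$ be the solution obtained with $A$ in place of $\hat A$. By Lemma 4.1, $\hat x=x(1+O(\eta_n))$ with probability at least $1-\eta_n$. The random half-width then lies between the deterministic ones with levels $x(1\pm C\eta_n)$. At these levels, $\Lambda=-\log\gamma+O(\eta_n\log n)$. Apply Theorem 2.1 to both. ∎

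*Proof of Theorem 2.3.* **Sufficiency.** Call an index $i$ *large* if $|\xi_i|>n^{0.3}$. At each large index, replace $\xi_i$ by an independent variable with the law of $\xi_1$ given $|\xi_1|\le n^{0.3}$. The new errors $\xi_i'$ are i.i.d. and independent of the set of large indices. Let $F_n'$ and $\hat f_n'$ be the corresponding estimators. By (2.2),
$$b_n:=E\xi_1'=O(n^{-0.59}),\quad\operatorname{Var}\xi_1'=\operatorname{Var}\xi_1+O(n^{-0.29}),\quad E(\xi_1')^4=O(n^{0.31}).$$

By Sakhanenko [17], independent centered variables can be coupled with independent Gaussian variables of the same variances, so that the maximal difference of the partial sums has fourth moment at most an absolute constant times the sum of their fourth moments. This gives a Brownian motion $B_n$, independent of the large indices, such that
$$\sup_t|F_n'(t)-b_nt-X(t)|=O_p(n^{-0.67}).$$
So $F_n'(t)-b_nt$ satisfies (B3). Subtracting $b_nt$ shifts $\hat f_n'$ by $b_n=o(\delta_n/\log n)$, and hence the Gumbel limit holds for $\hat f_n'$.

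It remains to compare the two estimators. We use the notation of Section 5, with both levels given by (6.1), and by symmetry we treat only upper exceedances. The expected number of large indices is $O(n^{0.11})$. With probability tending to one, their design points are more than $4\Delta$ from each other and from $0$ and $1$. Also, (2.2) gives $\max_i|\xi_i|=o_p(n\delta^2)$.

Therefore both $F_n-X$ and $F_n'-X$ oscillate by $o_p(\delta^2)$, uniformly over intervals of length $\Delta$. By (5.6), for both estimators and all $t$, the maximizers in (2.1) with $a=h(t)$ lie within $\Delta$ of $t$, with probability tending to one. So the events $\{\hat f_n(t)>h(t)\}$ and $\{\hat f_n'(t)>h(t)\}$ agree, unless $t$ is within $2\Delta$ of the design point $t_0$ of a large index.

If either event occurs at such a $t$, then $D(t')=o_p(\delta^2)$ at a corresponding maximizer $t'\in[t,t+\Delta]$. Taking $s=x$ in the left side of (5.5), we get
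$$W(\psi(t'))-W(\psi(t')-x)\ge0.9x^2,$$
outside a single event of vanishing probability. Here $\psi(t')$ lies in an interval of length $O(\ell)$, which we discretize with mesh one. An oscillation of $x^2/20$ over a unit interval has probability $O(e^{-cx^4})$. So for a given $t_0$, the last display has probability at most
$$C\ell\,(e^{-0.32x^3}+e^{-cx^4})=n^{-0.16+o(1)}.$$
The large indices are independent of $B_n$, so the union bound over them tends to zero.

**Necessity.** Suppose that (2.2) fails along $y_k\to\infty$. For any $M>0$, taking the largest $n$ with $Mn\delta_n^2\le y_k$ shows that
$$\limsup_n\ nP(|\xi_1|>Mn\delta_n^2)>0.\tag{6.3}$$
Fix $C_2>0$. Put $d=3C_2\delta/c_0$, and take $M>2+9C_2^2/c_0$. Fill a fixed closed subinterval of $(u,v)$ with disjoint cells of length $9d$. For $i/n$ in the middle third of a cell, let $\Omega_i$ be the event that

- $|\xi_i|>Mn\delta^2$, and
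- all sums of consecutive errors in that cell, with $\xi_i$ omitted, are at most $n\delta^2$ in absolute value.

By Kolmogorov's inequality, the second requirement has probability $1-O(1/\log n)$. The $\Omega_i$ are disjoint within a cell and independent between cells. By (6.3), $\limsup_nP(\bigcup_i\Omega_i)>0$.

Suppose that $\Omega_i$ occurs and that $|\hat f_n-f|\le C_2\delta$ on $(u_n,v_n]$. Then $\hat f_n$ is not constant on any subinterval of length $d$. Each such subinterval thus contains a vertex of the concave majorant, where the majorant equals $F_n^+$. If $\xi_i>0$, take a vertex $s\in[i/n-2d,i/n-d]$. For large $n$,
$$
(M-2)\delta^2\le(F_n-F)(i/n)-(F_n^+-F)(s)\le\int_s^{i/n}(\hat f_n-f)\le3dC_2\delta,
$$
which contradicts the choice of $M$. If $\xi_i<0$, argue in the same way between $(i-1)/n$ and a vertex in $[i/n+d,i/n+2d]$. Hence, for every $C_2$,
$$\limsup_nP\Big(\sup_{(u_n,v_n]}|\hat f_n-f|>C_2\delta_n\Big)>0.\tag{6.4}$$
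Tightness of $T_n$ would make this probability tend to zero for some $C_2$. So the Gumbel limit fails, and the equivalence is proved.

The last sentence of Theorem 2.3 is to be read in the sense of (6.4): no bound $C_2\delta_n$ with a fixed constant holds with probability tending to one. Failure of tightness of $\delta_n^{-1}\sup|\hat f_n-f|$ itself is claimed only when $\limsup_y y^3P(|\xi_1|>y)/\log^2y=\infty$. In that case the upper limit in (6.3) is infinite, so the one in (6.4) equals one. ∎

*Proof of Proposition 2.1.* Let $n_1=100$ and $n_{k+1}=\lceil e^{n_k}\rceil$. Define $f$ by $f(0)=0$ and
$$f'(t)=-\prod_{j\ge1}\Big(1+\frac{\cos(2\pi n_jt)}{\log n_j}\Big).$$
Then (B1) holds, and
$$\omega(h)\le C\sum_j\frac{1\wedge n_jh}{\log n_j}=O\Big(\frac1{\log(1/h)}\Big).$$

Take $n=n_k$, and define $f_k$ in the same way from the factors with $j<k$. Then $f_k'$ has Lipschitz constant $O(\log n)$, and
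$$f'(t)=f_k'(t)\Big(1+\frac{\cos(2\pi nt)}{\log n}\Big)(1+O(1/n)).$$
Integration by parts gives $\|f-f_k\|_\infty=O(1/n)$. So Theorem 2.1 applies to the same $F_n$ with $f_k$ in place of $f$, with $c_0$ fixed and $\varepsilon_n\to0$. Let $T^{(k)}$ be the statistic formed with $f_k$ on $(u+1/n,v-1/n]$. By (6.2), it has a standard Gumbel limit as $k\to\infty$.

Within distance $1/n$ on either side of any $t$, there is a point $t'$ with $\cos(2\pi nt')=-1$. Choose $t'\le t$ if $\hat f_n(t)>f_k(t)$, and $t'\ge t$ otherwise. Since $\hat f_n$ is monotone,
$$|\hat f_n(t')-f(t')|\ge|\hat f_n(t)-f_k(t)|-O(1/n),$$
whereas $|f'(t')|=|f_k'(t)|\{1-(1+o(1))/\log n\}$. The two centerings differ by $o(1/\log n)$. Hence $T_{n_k}\ge T^{(k)}+\frac13+o_p(1)$, which excludes a standard Gumbel limit for $T_n$. ∎

## References

[1] Abramson, J. (2013). Structure of shocks in Burgers turbulence with Lévy noise initial data. *J. Stat. Phys.* **152** 541–568.

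[2] Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35** 1080–1104.

[3] Durot, C., Kulikov, V. N. and Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40** 1578–1608.

[4] Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* **38** 1466–1474.

[5] Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **II** 539–555. Wadsworth.

[6] Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

[7] Groeneboom, P., Lalley, S. and Temme, N. (2015). Chernoff's distribution and differential equations of parabolic and Airy type. *J. Math. Anal. Appl.* **423** 1804–1824.

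[8] Hall, P. (1991). On convergence rates of suprema. *Probab. Theory Related Fields* **89** 447–455.

[9] Han, Q. and Kato, K. (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* **32** 1459–1498.

[10] Hooghiemstra, G. and Lopuhaä, H. P. (1998). An extremal limit theorem for the argmax process of Brownian motion minus a parabolic drift. *Extremes* **1** 215–240.

[11] Janson, S. (2007). Brownian excursion area, Wright's constants in graph enumeration, and other Brownian areas. *Probab. Surv.* **4** 80–145.

[12] Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32** 111–131; **34** 33–58.

[13] Konakov, V., Panov, V. and Piterbarg, V. (2020). Extremes of Gaussian non-stationary processes and maximal deviation of projection density estimates. arXiv:2005.11249.

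[14] Konakov, V. D. and Piterbarg, V. I. (1984). On the convergence rate of maximal deviation distribution for kernel regression estimates. *J. Multivariate Anal.* **15** 279–294.

[15] Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34** 742–768. (Pointwise limits near the boundary; the closest antecedent of the factor $\Psi$ in Theorem 2.2.)

[16] Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

[17] Sakhanenko, A. I. (1985). Estimates in the invariance principle. *Trudy Inst. Mat. (Novosibirsk)* **5** 27–44.

[18] Yang, F. and Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.* **13** 646–677.
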